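# Nonlinear Kadison–Singer: A Linear-Size Sampling Theorem for Stable Phase Retrieval

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many measurements must be kept from a given family in order to recover a signal stably from magnitudes. We prove that every continuous Parseval frame for $\mathbb R^n$ or $\mathbb C^n$ with vectors of length $O(\sqrt n)$ can be sampled at $O(n)$ points, with equal weights, while nearly preserving its frame bounds and its stability constant for phase retrieval. This answers a question of Freeman and Ghoreishi. Independent sampling can require order $n\log n$ points. The result follows from a dimension-free signing theorem, which extends the Kadison–Singer theorem from quadratic forms to even 2-homogeneous functions of a few linear forms. One step of the proof adapts the regret minimization scheme of the FIRAL active learning algorithm and bounds its regret by a new volume estimate.

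## 1 Introduction

Phase retrieval is the recovery of a vector $x$, up to a global phase, from magnitudes $|\langle x,a\rangle|$. Often the measurement vectors $a$ must come from a prescribed family, modeled as a continuous frame, and only $b$ of them can be used. Informally (see §2), a frame is *stable* if the distance between two signals is at most a constant times the distance between their magnitudes. Freeman and Ghoreishi [1] asked whether a stable continuous Parseval frame in dimension $n$, with vectors of length $O(\sqrt n)$, always has a stable sample of size $O(n)$, with constants independent of $n$. Our first result (Theorem 4 in §3) bounds the volume of the set of mixtures of test functions for this problem. Our second result (Theorems 5 and 6 in §4) uses that bound in a regret minimization scheme and answers the question affirmatively.

Linear-size stable samples are known for Gaussian vectors, and for sub-Gaussian vectors under a small-ball condition or a restriction on the signals [2, 3, 4]. For general frames, the theorem of Marcus, Spielman and Srivastava [5] gives $O(n)$ equally weighted points that preserve the frame bounds up to constants [6, 7]. This does not preserve phase retrieval: a stable sample must also discretize the $L_1$ norm [1]. Chaining handles Lipschitz functions of linear forms under independent sampling, at the cost of logarithmic factors [8]. A logarithmic loss is unavoidable for independent sampling in our problem (§5).

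Signing theorems are known for matrices of higher rank and for hyperbolicity cones [9, 10]. With unequal weights, linear-size sparsifiers exist for quadratic forms [11], $\ell_1$ norms [12] and cones with self-concordant barriers [13, 14]. These results do not cover the nonconvex terms $(|\langle x,a\rangle|-|\langle y,a\rangle|)^2$. To our knowledge, no linear bound was known for general stable frames, even with weights.

One step of our proof (§4.3) adapts the FIRAL algorithm of Chen and Biros [15], which extends the rounding method of Allen-Zhu et al. [16]. There a selector plays against a regularized leader that holds a mixture of test directions. The key estimate controls the effect of a candidate by *linear* functionals of that candidate, whatever its rank, so a good candidate can be found by averaging. We show that this scheme also works without any matrix structure. Our leader holds a mixture of nonlinear test functions, and its regret is the logarithm of a volume. Two difficulties remain. The volume must be bounded without a logarithmic loss, and the scheme handles most of the terms but not all. For the second we use a balancing lemma from the recent work on the Komlós conjecture [17, 18]; see [19] for related applications to matrices.

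**Our Contributions.** ❶ In §3 we prove a dimension-free volume bound for mixtures of nonlinear test functions. ❷ In §4 we derive a nonlinear Kadison–Singer theorem and the sampling theorem for phase retrieval. ❸ In §5 we show that neither independent sampling nor spectral approximation gives this result.

## 2 Problem Formulation

Let $\mathbb F\in\{\mathbb R,\mathbb C\}$ and let $(\Omega,\mu)$ be a probability space. A measurable family $(a_\omega)\subset\mathbb F^n$ is a *continuous Parseval frame* if $\int|\langle x,a_\omega\rangle|^2d\mu=|x|^2$ for all $x$. For any measure $\mu'$ on $\Omega$ define

$$
D_{\mu'}(x,y)=\int\big(|\langle x,a_\omega\rangle|-|\langle y,a_\omega\rangle|\big)^2d\mu',
\qquad
\sigma(\mu')^2=\inf\frac{D_{\mu'}(x,y)}{\min_{|\lambda|=1}|x-\lambda y|^2},
$$

where the infimum is over pairs with nonzero denominator. Thus $1/\sigma(\mu')$ is the Lipschitz constant of the recovery map.

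**Notation.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm and $e_i$ for coordinate vectors. The translate of a distribution $P$ by $v$ is $P+v$, and $\mathrm{TV}$ is total variation distance. The symbols $C,C_0,C_1,\dots$ denote absolute constants, and $C$ may change between occurrences.

**Admissible functions.** We call $\varphi:\mathbb R^k\to\mathbb R$ *admissible* if

$$
\varphi(ty)=t^2\varphi(y)\quad(t\in\mathbb R),\qquad
|\varphi(y)-\varphi(y')|\le(|y|+|y'|)\,|y-y'|.
$$

In particular $|\varphi(y)|\le|y|^2$. The class is closed under negation, convex combinations and direct sums $(y,y')\mapsto\varphi(y)+\varphi'(y')$. It contains $\psi^2$ whenever $\psi\ge0$ is 1-Lipschitz and $\psi(ty)=|t|\psi(y)$. Our main example, on $\mathbb F^2$ viewed as a real space, is

$$
\varphi_{\rm pr}(s,t)=\tfrac12(|s|-|t|)^2 .
$$

We consider two problems.

- **Problem 1:** Given admissible $\varphi_i$ and small matrices $A_i$ with $\sum_iA_i^\top A_i\preceq I$, are there signs $\chi_i$ that make $\sum_i\chi_i\varphi_i(A_ix)$ uniformly small on the unit ball?
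- **Problem 2 [1]:** If $|a_\omega|^2\le Ln$ and $\sigma(\mu)\ge\sigma_0>0$, are there $O(n)$ points whose empirical measure has $\sigma$ bounded below, with constants depending only on $L$ and $\sigma_0$?

## 3 Volume Bounds

This section gives the estimate behind Problem 1. To sign every term, we will need to give the terms arbitrary relative importance. We do so by counting term $i$ a total of $2^{h_i}$ times.

**Assumption 1.** The functions $\varphi_1,\dots,\varphi_m$ are admissible and nonnegative, and the matrices $A_i\in\mathbb R^{k\times n}$ satisfy $\|A_i\|_F\le1$ and $\sum_iA_i^\top A_i\preceq\Lambda I$.

We call integers $h_1,\dots,h_m\ge0$ *smooth* if

$$
\sum_i2^{h_i}\|A_iA_{i'}^\top\|_F^2\le4\Lambda\,2^{h_{i'}}\qquad\text{for every }i'.\tag{1}
$$

**Lemma 2.** Under Assumption 1, for any $w_1,\dots,w_m\ge1$ there are smooth $h_i$ with $2^{h_i}\ge w_i$ and $\sum_i2^{h_i}\le4\sum_iw_i$.

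Let $R\in\mathbb R^{km\times n}$ contain all rows of all the $A_i$. The next lemma approximates a vector at every scale, at a total cost that does not depend on the number of scales.

**Lemma 3.** Under Assumption 1, for every $x\in\mathbb R^n$ there are $x_\ell\in\mathbb R^n$ and $d_\ell\in\mathbb Z^{km}$, $\ell\in\mathbb Z$, both zero for large $\ell$, such that $\Delta_\ell:=x_\ell-x_{\ell+1}=2^\ell R^\top d_\ell$ and

1. $|A_i(x-x_\ell)|\le\sqrt k\,2^\ell$ for all $i$ and $\ell$;
2. $\sum_\ell4^\ell\|d_\ell\|_1\le3|x|^2$;
3. $\sum_\ell|\Delta_\ell|^2\le9|x|^2$.

Fix smooth $h_i$. A *cell* is a pair $c=(i,J)$, where $J\subseteq[0,1)$ is a dyadic interval of length $2^{-h_i}$. There are $N=\sum_i2^{h_i}$ cells. Put $\nu=N/\Lambda$ and

$$
F(x,t)_{(i,J)}=\varphi_i(A_ix)\,\mathbf 1\{t\in J\},\qquad
\mathcal K=\operatorname{conv}\{F(x,t):|x|^2\le\nu,\ t\in[0,1)\}.
$$

The set $\mathcal K\subset\mathbb R^N_+$ is compact and contains $0$, and every $f\in\mathcal K$ has $\|f\|_1\le N$.

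**Theorem 4.** Suppose Assumption 1 holds and the $h_i$ are smooth. If $0<\gamma\le1/3$ and $\Lambda\ge C_0k^2\gamma^{-12}$, then

$$
\log\operatorname{vol}\big(\mathcal K+[0,1]^N\big)\le10\,\gamma\log(1/\gamma)\,N .
$$

The proofs are in Appendix A. We represent a mixture by a random cloud of vectors, expand each vector by Lemma 3, and store only hashed sums of the integer coefficients. Hashing avoids recording which vector a coefficient came from, which would cost a logarithm. The scale decomposition is in the spirit of van Handel's interpolation method [20], and the subsampling and hashing follow ideas from streaming algorithms [21, 22]. Coverings of such convex hulls were used for partial coloring of matrices in [23].

## 4 Sampling via Regret Minimization

We now solve both problems.

**Theorem 5 (nonlinear Kadison–Singer).** Let $A_1,\dots,A_m\in\mathbb R^{k\times n}$ satisfy $\sum_iA_i^\top A_i\preceq I$ and $\|A_i\|_F^2\le\alpha$. For any admissible $\varphi_1,\dots,\varphi_m$ there are signs $\chi_i\in\{-1,1\}$ such that

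$$
\Big|\sum_i\chi_i\varphi_i(A_ix)\Big|\le C(k^2\alpha)^{1/50}|x|^2\qquad\text{for all }x\in\mathbb R^n.
$$

For $\varphi_i(y)=|y|^2$ this is the signing form of the Kadison–Singer theorem, for which [5, 9] give the better exponent $1/2$. Our proof does not use those results.

**Theorem 6 (sampling).** Let $(a_\omega)$ be a continuous Parseval frame for $\mathbb F^n$ with $|a_\omega|^2\le Ln$, and let $\epsilon\in(0,1)$. For every integer $b\ge CLn\,\epsilon^{-50}$ there are points $\omega_1,\dots,\omega_b$ whose empirical measure $\mu_b$ satisfies

$$
|D_{\mu_b}(x,y)-D_\mu(x,y)|\le\epsilon\,(|x|^2+|y|^2)\qquad\text{for all }x,y.\tag{2}
$$

Consequently $(a_{\omega_j}/\sqrt b)_{j\le b}$ has frame bounds $1\pm\epsilon$, and

$$
\sigma(\mu_b)^2\ge\sigma(\mu)^2-\epsilon .
$$

With no bound on $|a_\omega|$, the same conclusions hold for $b\ge Cn\epsilon^{-50}$ if $\omega_j$ is given weight $n/(b|a_{\omega_j}|^2)$ in place of $1/b$.

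Taking $\epsilon=\sigma_0^2/2$ answers Problem 2. The order in $n$ is optimal, since a frame has at least $n$ vectors.

### 4.1 Optimization objective

An additive estimate such as (2) suffices because the worst pairs are orthogonal. This fact is known [24], and we include a proof.

**Lemma 7.** $\sigma(\mu')^2=\inf\{D_{\mu'}(x,y):\langle x,y\rangle=0,\ |x|^2+|y|^2=1\}$.

Theorem 6 then follows from Theorem 5 by repeated halving. For Theorem 5 we may work under Assumption 1, and our objective is to make the seminorm

$$
\operatorname{disc}(y)=\frac1\Lambda\max_{|x|\le1}\Big|\sum_iy_i\varphi_i(A_ix)\Big|
$$

small at a sign vector. Note that $\operatorname{disc}(y)\le\|y\|_\infty$.

### 4.2 Relaxed problem

We relax the sign vector to a distribution on real vectors that changes little when any one coordinate is shifted. The following lemma rounds such a distribution. The method is due to Guo, Fang and Lu [17], and this form and its proof to Karingula and Lovett [18].

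**Lemma 8.** Let $P$ be a finitely supported distribution on $\mathbb R^d$ with mean $\bar y$. Suppose $\mathrm{TV}(P,P+6v_i)\le1/3$ for $i=1,\dots,m$. Then there are signs such that $\bar y+\sum_i\chi_iv_i\in\operatorname{conv}(\operatorname{supp}P)$.

It remains to construct a symmetric distribution of this kind on vectors of small discrepancy.

### 4.3 Solving the relaxed problem via regret minimization

**The regularized leaders.** Let $\mathcal Q=\mathcal K+[0,1]^N$ and $\|z\|_{\mathcal K}=\max_{f\in\mathcal K}|\langle z,f\rangle|$. For a learning rate $\eta>0$ define

$$
\Phi_\pm(z)=\log\int_{\mathcal Q}e^{\pm\eta\langle z,u\rangle}du .
$$

Follow-the-regularized-leader with the entropy regularizer plays the density on $\mathcal Q$ proportional to $e^{\pm\eta\langle z,u\rangle}$ (compare [25]). Write $\bar u^\pm(z)$ for its mean. We use one leader for each side, as with the two barriers of [11].

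**One step depends only on a linear functional.** The next classical inequality [26] takes the place of the rank-free trace inequality in FIRAL.

**Lemma 9.** If $Z\ge0$ is bounded and has a log-concave density, then $\mathbb Ee^{\theta Z}\le(1-\theta\,\mathbb EZ)^{-1}$ for every real $\theta<1/\mathbb EZ$.

Marginals of log-concave densities are log-concave by Prékopa's theorem. Hence, whenever $\eta|v|\bar u_c^\pm(z)<1$,

$$
\Phi_\pm(z+ve_c)-\Phi_\pm(z)\le-\log\big(1\mp\eta v\,\bar u^\pm_c(z)\big).\tag{3}
$$

**Point selection by averaging.** Since $\|\bar u^\pm\|_1\le2N$, every large set of cells contains one with a small score $\bar u_c^++\bar u_c^-$.

> **Algorithm 1.** Input: $\mathcal K$ and $\beta\in(0,1/3]$.
> 1. Set $\eta=\beta^3$ and $z=0$, and let $\mathcal U$ be the set of all cells. Draw $v$ uniformly from $[-1,1]^N$.
> 2. While $|\mathcal U|>\beta N$: choose $c\in\mathcal U$ minimizing $\bar u^+_c(z)+\bar u^-_c(z)$, set $z_c\leftarrow v_c$, and remove $c$ from $\mathcal U$. Break ties in a fixed order.
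> 3. Return $z$.

**Proposition 10.** If $\log\operatorname{vol}\mathcal Q\le\beta^4N$, then $\mathbb E\|z\|_{\mathcal K}\le8\beta N$. Moreover,

$$
\mathbb E\,e^{-\|v\|_{\mathcal K}}\ge e^{-\delta N},\qquad\delta=12\beta\log(1/\beta).\tag{4}
$$

### 4.4 Performance guarantee

For one choice of $h_i$, inequality (4) yields a distribution that is insensitive to coordinate shifts on average, with weights $2^{h_i}$. Lemma 2 and a separation argument turn these averages into a bound for every coordinate.

**Proposition 11.** Suppose Assumption 1 holds, and (4) holds with the same $\delta$ for all smooth $h_i$. Then there is a symmetric, finitely supported distribution $P$ on $\{y:\operatorname{disc}(y)\le101\delta\}$ with $\mathrm{TV}(P,P+e_i/50)\le1/3$ for every $i$.

Theorem 4, Propositions 10 and 11, and Lemma 8 now give Theorem 5. The details are in Appendix B.

## 5 Examples

**Independent sampling and spectral approximation fail.** Let $\mu$ be the equal mixture of the uniform distributions on $\{-1,1\}^n$ and on $\{\sqrt n\,e_i\}_{i\le n}$. This is a Parseval frame for $\mathbb R^n$ with $L=1$. We check that it is stable.

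Take orthogonal $x,y$ with $|x|^2+|y|^2=1$ and set $M=xx^\top-yy^\top$, so that $\|M\|_F^2\ge1/2$. On the coordinate vectors, $\mathbb E|a^\top Ma|=\sum_i|M_{ii}|$. On the sign vectors, polynomials of degree two satisfy $\|p\|_4\le3\|p\|_2$ [27], and hence $\|p\|_1\ge\|p\|_2/9$. There $\mathbb E|a^\top Ma|$ is at least one ninth of the Frobenius norm of the off-diagonal part of $M$. By Cauchy–Schwarz,

$$
\sqrt{2D_\mu(x,y)}\ge\mathbb E_\mu|a^\top Ma|\ge\|M\|_F/18 .
$$

Lemma 7 gives $\sigma(\mu)\ge1/36$.

A sample that misses both $\sqrt n\,e_i$ and $\sqrt n\,e_j$ cannot distinguish $e_i$ from $e_j$. By the coupon collector bound, $\lfloor n\log n\rfloor$ independent draws miss two coordinate vectors with probability tending to one. Also, when $n\ge2$ is a power of two, the rows of a Hadamard matrix form a sample with frame bounds exactly $1$ and with $\sigma=0$.

**Splitting a frame.** Let $(a_i)$ be a finite Parseval frame with respect to counting measure, with $|a_i|^2\le\alpha$ and stability constant $\sigma$. Theorem 5 with $\varphi_{\rm pr}$, together with Lemma 7, splits it into two disjoint parts. Each part has squared stability constant at least $\sigma^2/2-C\alpha^{1/50}$.

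## 6 Conclusions

We showed that stable phase retrieval survives equal-weight sampling at a number of points linear in the dimension. The underlying signing theorem needs neither convexity nor a matrix structure.

The main limitation is the exponent $50$, which we have not optimized. We do not know whether Theorem 5 holds with the rate $\sqrt\alpha$ for fixed $k$. The proof also does not give a polynomial-time algorithm, and it uses homogeneity in an essential way.

## References

[1] D. Freeman and D. Ghoreishi. Discretizing $L_p$ norms and frame theory. *J. Math. Anal. Appl.*, 2023.

[2] A. Bandeira, J. Cahill, D. Mixon, and A. Nelson. Saving phase: injectivity and stability for phase retrieval. *Appl. Comput. Harmon. Anal.*, 2014.

[3] Y. Eldar and S. Mendelson. Phase retrieval: stability and recovery guarantees. *Appl. Comput. Harmon. Anal.*, 2014.

[4] F. Krahmer and Y.-K. Liu. Phase retrieval without small-ball probability assumptions. *IEEE Trans. Inf. Theory*, 2018.

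[5] A. Marcus, D. Spielman, and N. Srivastava. Interlacing families II. *Ann. of Math.*, 2015.

[6] S. Nitzan, A. Olevskii, and A. Ulanovskii. Exponential frames on unbounded sets. *Proc. Amer. Math. Soc.*, 2016.

[7] I. Limonova and V. Temlyakov. On sampling discretization in $L_2$. *J. Math. Anal. Appl.*, 2022.

[8] A. Gajjar et al. Agnostic active learning of single index models with linear sample complexity. *COLT*, 2024.

[9] P. Brändén. Hyperbolic polynomials and the Kadison–Singer problem. Preprint, 2018.

[10] T. Kathuria. A walk from free probability to matrix discrepancy III. arXiv:2609.21279.

[11] J. Batson, D. Spielman, and N. Srivastava. Twice-Ramanujan sparsifiers. *SIAM J. Comput.*, 2012.

[12] V. Reis and T. Rothvoss. Linear-size $\ell_1$ sparsifiers. arXiv:2606.28147.

[13] J. Saunderson. Sparsification of sums with respect to convex cones. arXiv:2512.21812.

[14] O. Friedland. Variational sparsification, functional Helly theorems, and distance to the cube. arXiv:2610.36917.

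[15] Y. Chen and G. Biros. FIRAL: An active learning algorithm for multinomial logistic regression. *NeurIPS*, 2023; arXiv:2409.07379.

[16] Z. Allen-Zhu, Y. Li, A. Singh, and Y. Wang. Near-optimal design of experiments via regret minimization. *ICML*, 2017.

[17] S. Guo, E. X. Fang, and J. Lu. Vector balancing via directional total variation. Preprint, 2026.

[18] S. R. Karingula and S. Lovett. An elementary proof of the Komlós conjecture. Preprint, 2026.

[19] E. Ercan. Vector balancing in convex order. arXiv:2609.38228.

[20] R. van Handel. Chaining, interpolation, and convexity. *J. Eur. Math. Soc.*, 2018.

[21] M. Charikar, K. Chen, and M. Farach-Colton. Finding frequent items in data streams. *ICALP*, 2002.

[22] P. Indyk and D. Woodruff. Optimal approximations of the frequency moments of data streams. *STOC*, 2005.

[23] D. Dadush, H. Jiang, and V. Reis. A new framework for matrix discrepancy: partial coloring bounds via mirror descent. *STOC*, 2022.

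[24] W. Alharbi, S. Alshabhi, D. Freeman, and D. Ghoreishi. Locality and stability for phase retrieval. *Sampl. Theory Signal Process. Data Anal.*, 2024.

[25] S. Bubeck and R. Eldan. The entropic barrier: a simple and optimal universal self-concordant barrier. *COLT*, 2015.

[26] R. Barlow and F. Proschan. *Statistical Theory of Reliability and Life Testing*. 1975.

[27] R. O'Donnell. *Analysis of Boolean Functions*, Chapter 9. Cambridge University Press, 2014.

# Appendix

Appendix A proves the results of §3, and Appendix B proves those of §4.

## A Proofs of Section 3

### A.1 Proof of Lemma 2

The matrix $\Gamma_{i'i}=\|A_iA_{i'}^\top\|_F^2/\Lambda$ is symmetric and nonnegative, and its row sums are at most $1$. Let $w'=\sum_{r\ge0}(\Gamma/2)^rw$. Then $w'\ge w$, $\Gamma w'\le2w'$ and $\|w'\|_1\le2\|w\|_1$. Choose $h_i$ with $w'_i\le2^{h_i}<2w_i'$. ∎

### A.2 Proof of Lemma 3

Let $\lambda_\ell$ minimize $|x-R^\top\lambda|^2+2^\ell\|\lambda\|_1$ over $\lambda\in2^\ell\mathbb Z^{km}$, and let $G_\ell\in[0,|x|^2]$ be the minimum. If $4^\ell>|x|^2$, then $\lambda_\ell=0$. Set $x_\ell=R^\top\lambda_\ell$ and $d_\ell=2^{-\ell}(\lambda_\ell-\lambda_{\ell+1})$.

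Every row $r$ of $R$ has $|r|\le1$. Changing its coefficient by $\pm2^\ell$ cannot decrease the objective, so $\mp2^{\ell+1}\langle r,x-x_\ell\rangle+2\cdot4^\ell\ge0$. Thus $\|R(x-x_\ell)\|_\infty\le2^\ell$, which gives part 1.

The vector $\lambda_\ell$ is feasible at level $\ell-1$, so $G_{\ell-1}\le G_\ell-2^{\ell-1}\|\lambda_\ell\|_1$. Telescoping gives $\sum_\ell2^\ell\|\lambda_\ell\|_1\le2|x|^2$, and part 2 follows.

Finally, $\|R\Delta_\ell\|_\infty\le3\cdot2^\ell$. Hence $|\Delta_\ell|^2=2^\ell\langle d_\ell,R\Delta_\ell\rangle\le3\cdot4^\ell\|d_\ell\|_1$, which gives part 3. ∎

### A.3 Proof of Theorem 4

We cover $\mathcal K$ by few cubes of side $2\gamma$. For sufficiently large absolute constants $C_1,C_2,C_3$, put

$$
W=C_1\sqrt k\,\gamma^{-3},\qquad\rho=C_2W^2\gamma^{-4},\qquad B=\lceil C_3\rho^2\gamma^{-3}\rceil,\qquad q=\lceil\log_2(96\rho/\gamma)\rceil .
$$

For $j\ge0$ put

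$$
\tau_j=3\sqrt k\,4^{-j},\qquad B_j=2^{9j}B,\qquad q_j=q+5j .
$$

The *buckets of level $j$* are the $B_j$ equal subintervals of $[0,1)$. These partitions are nested.

**Step 1: the particles.** Fix $f\in\mathcal K$ and write $f=\mathbb EF(X,T)$, where $(X,T)$ is finitely supported and $|X|^2\le\nu$. Fix a decomposition from Lemma 3 for each value of $X$. For a cell $c=(i,J)$ let

$$
E_c=\mathbb E\Big[\mathbf 1\{T\in J\}\Big(|A_iX|^2+\sum_\ell|A_i\Delta_\ell(X)|^2\Big)\Big].
$$

Then $f_c\le E_c$ and $\sum_cE_c\le10\Lambda\nu=10N$. Call $c$ *regular* if $E_c\le20/\gamma$. At most $\gamma N/2$ cells are not regular.

For each integer $s$ with $4^s\le\nu$, create an independent Poisson number of particles of scale $s$, with mean $\rho4^s$. The total number is almost surely finite. Each particle $p$, of scale $s_p$, independently receives a copy $(X_p,T_p)$ of $(X,T)$, a uniform sign $\xi_p$ and a uniform label in $[0,1)$. The label determines its buckets. We use the standard Poisson identities, valid for nonnegative functions $G$ of a particle:

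$$
\operatorname{Var}\sum_pG(p)=\mathbb E\sum_pG(p)^2,\qquad
\mathbb E\sum_{p\ne p'}G(p)G(p')=\Big(\mathbb E\sum_pG(p)\Big)^2.\tag{5}
$$

For $j\ge0$, write $\xi_pd_{s_p+j}(X_p)$ as a sum of $\|d_{s_p+j}(X_p)\|_1$ signed coordinate vectors. We call these the *atoms of level $j$* of $p$. Each atom has a sign and a row of $R$. By Lemma 3,

$$
\mathbb E\,\#\{\text{atoms of level }j\}\le\rho\sum_s4^s\,\mathbb E\|d_{s+j}(X)\|_1\le3\rho\nu4^{-j}.\tag{6}
$$

**Step 2: the sketch.** For each $j,g\ge0$ we form a table of integer counters. It has one counter for each triple consisting of

- a row of some $A_{i'}$,
- a dyadic interval of length $2^{-(h_{i'}+q_j+g)}$, and
- a bucket of level $j$.

Thus table $(j,g)$ has $kN2^qB\cdot2^{14j+g}$ counters. Each atom of level $j$ is recorded in this table with probability $2^{-g}$, independently. A recorded atom adds its sign to the counter specified by its row, the interval containing $T_p$, and the bucket of $p$.

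The *sketch* is the collection of all tables. Its *size* is the sum of the absolute values of the counters, where table $(j,g)$ has weight $1+j+g$. By (6), the expected size is at most

$$
3\rho\nu\sum_{j,g\ge0}(1+j+g)4^{-j}2^{-g}\le19\rho\nu .
$$

So with probability at least $3/4$ the size is at most $76\rho\nu$. We call such a sketch *small*.

To count small sketches, let $\theta=\gamma/(2^{15}k2^qB)$. Since $\sum_{a\in\mathbb Z}u^{|a|}\le e^{3u}$ for $0<u\le1/3$, the sum of $\theta^{\text{size}}$ over all sketches of finite size is at most

$$
\exp\Big(3kN2^qB\sum_{j,g\ge0}2^{14j+g}\theta^{1+j+g}\Big)\le e^{\gamma N}.
$$

We have $\rho=O(k\gamma^{-10})$ and $\log(1/\theta)=O(\log(2k/\gamma))$. For large $C_0$ it follows that $76\rho\nu\log(1/\theta)\le\gamma N$. Therefore there are at most $e^{2\gamma N}$ small sketches.

**Step 3: the decoder.** Fix $c=(i,J)$. In Steps 3–6, sums and sets of particles are restricted to those with $T_p\in J$. Define

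$$
Y_p=\xi_p2^{-s_p}A_iX_p,\qquad Y_{p,j}=\xi_p2^{-s_p}A_i(X_p)_{s_p+j}.
$$

By Lemma 3, $|Y_p-Y_{p,0}|\le\sqrt k$. For a bucket $I$ of level $j$ let

$$
S_{j,I}=\sum_{p\text{ in }I}(Y_{p,j}-Y_{p,j+1}).
$$

This is the sum of $\pm2^jA_ir$ over the level-$j$ atoms of these particles, where $r$ is the row of the atom.

We estimate $S_{j,I}$ from the sketch. For a row $r$ of $A_{i'}$, use table $(j,g)$ with $g=\max\{0,h_i-h_{i'}-q_j\}$. Then $J$ is a union of that table's intervals for this row. Add the counters for $r$, $I$ and these intervals, and multiply by $2^{g+j}A_ir$. Let $\widehat S_{j,I}$ be the sum of the results over all rows.

Given the particles, $\widehat S_{j,I}$ has mean $S_{j,I}$. Each atom contributes independently, with variance

$$
4^j(2^g-1)|A_ir|^2\le4^j2^{h_i-h_{i'}-q_j}\|A_iA_{i'}^\top\|_F^2 .
$$

For each $i$, an atom contributes to exactly one cell $(i,J)$ and one bucket. Summing over all cells and using (1) and (6),

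$$
\sum_c\sum_I\mathbb E|\widehat S_{j,I}-S_{j,I}|^2\le12\rho N2^{-q_j}.\tag{7}
$$

Starting above the last nonzero level with all values zero, define recursively

$$
V_{j,I}=\widehat S_{j,I}+\sum_{I'\subset I}U_{j+1,I'},\qquad U_{j,I}=V_{j,I}\,\mathbf 1\{|V_{j,I}|>12\tau_j\},
$$

where $I'$ ranges over buckets of level $j+1$.

Let $\zeta(u)=\max\{0,1-|\log_2(u/(2W))|\}$ for $u>0$, and $\zeta(0)=0$. This function is supported on $[W,4W]$, is $2/W$-Lipschitz, and satisfies $\sum_{s\in\mathbb Z}\zeta(2^{-s}u)=1$ for $u>0$. The function $\widetilde\varphi_i(y)=\varphi_i(y)\zeta(|y|)$ is therefore even, $40W$-Lipschitz and bounded by $16W^2$. The decoder outputs

$$
\widehat f_c=\frac1\rho\sum_I\widetilde\varphi_i(U_{0,I}).
$$

This value depends on $f$ only through the sketch.

**Step 4: a good event.** Let $H_j=\{p:|Y_{p,j}|>\tau_j\}$. Call $p$ *light at level $j$* if $p\notin H_j\cup H_{j+1}$. Consider the following conditions, each required for all $j$ and all buckets $I$ of level $j$.

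- (a) $I$ contains at most one particle of $H_j\cup H_{j+1}$.
- (b) The light particles in $I$ contribute a vector of norm at most $4\tau_j$ to $S_{j,I}$.
- (c) $|\widehat S_{j,I}-S_{j,I}|\le\tau_j$.

*Condition (a).* Summing a geometric series gives, for every $u>0$,

$$
\mathbb E\,\#\{p:|Y_p|\ge u\}\le\rho\,\mathbb E\Big[\mathbf 1\{T\in J\}\sum_{s:\,2^s\le|A_iX|/u}4^s\Big]\le\frac{4\rho E_c}{3u^2}.\tag{8}
$$

Lemma 3 gives $|A_i(X-X_{s-2j})|\le2^s\tau_j/3$. So a particle of scale $s$ in $H_j$ satisfies

$$
|Y_p|>\tau_j/3\qquad\text{or}\qquad\Big|\sum_{\ell=s-2j}^{s+j-1}A_i\Delta_\ell(X_p)\Big|>2^s\tau_j/3 .
$$

The sum has $3j$ terms, and each $\ell$ occurs for $3j$ values of $s$. By Markov's inequality and Cauchy–Schwarz, the expected number of particles of the second kind is at most $9\tau_j^{-2}(3j)^2\rho E_c$. With (8) we obtain

$$
\mathbb E|H_j|\le9(j+1)^216^j\rho E_c .
$$

By (5), condition (a) fails with probability at most

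$$
\sum_j\frac{(\mathbb E|H_j|+\mathbb E|H_{j+1}|)^2}{B_j}\le\frac{C(\rho E_c)^2}{B}.
$$

*Condition (b).* Fix $j$ and $I$. For the light particles in $I$ write $y_p=Y_{p,j}-Y_{p,j+1}$, so that $|y_p|\le a:=2\tau_j$. Put

$$
\Sigma_1=\sum_p|y_p|^2,\qquad\Sigma_2=\sum_{p\ne p'}\langle y_p,y_{p'}\rangle,\qquad\Pi=\sum_{p\ne p'}|y_p|^2|y_{p'}|^2 .
$$

We have $\mathbb E\Sigma_1\le\rho E_c/B_j$, and hence $\mathbb E\Pi\le(\rho E_c/B_j)^2$ by (5). Lightness does not depend on the signs, so $\mathbb E\Sigma_2^2\le2\,\mathbb E\Pi$. Also $\Pi\ge\Sigma_1(\Sigma_1-a^2)$.

If $|\sum_py_p|>2a$, then $\Sigma_1>2a^2$ or $\Sigma_2>2a^2$. The first case forces $\Pi>2a^4$. Thus $\mathbb P(|\sum_py_p|>2a)\le\mathbb E\Pi/a^4$. Summing over $I$ and $j$, condition (b) fails with probability at most $C(\rho E_c)^2/B$.

For large $C_3$, a regular cell therefore violates (a) or (b) with probability at most $\gamma/32$.

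*Condition (c).* By (7) and Chebyshev's inequality, the expected number of cells violating (c) is at most

$$
\sum_j12\rho N2^{-q_j}\tau_j^{-2}\le3\rho N2^{-q}\le\gamma N/32 .
$$

**Step 5: the decoder recovers the large particles.** Assume (a)–(c). We claim that for every bucket $I$ of level $j$:

- if $I$ contains no particle of $H_j$, then $U_{j,I}=0$;
- if $I$ contains $p\in H_j$, then $|U_{j,I}-Y_{p,j}|\le24\tau_j$.

For large $j$ all quantities vanish, and we use downward induction. If all particles in $I$ are light, then $|V_{j,I}|\le5\tau_j$ and $U_{j,I}=0$.

Otherwise let $p$ be the unique particle of $H_j\cup H_{j+1}$ in $I$. If $p\in H_{j+1}$, then $\sum_{I'}U_{j+1,I'}$ is within $24\tau_{j+1}=6\tau_j$ of $Y_{p,j+1}$. If $p\notin H_{j+1}$, that sum is zero and $|Y_{p,j+1}|\le\tau_{j+1}$. In both cases (b) and (c) give

$$
|V_{j,I}-Y_{p,j}|\le11\tau_j .
$$

If $p\notin H_j$, then $|V_{j,I}|\le12\tau_j$ and $U_{j,I}=0$. If $p\in H_j$, thresholding adds an error of at most $12\tau_j$. This proves the claim.

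**Step 6: accuracy.** Let $\widetilde f_c=\rho^{-1}\sum_p\widetilde\varphi_i(Y_p)$. Scales with $4^s>\nu$ would contribute nothing to this sum, since then $2^{-s}|A_iX|<1\le W$. By homogeneity and the partition of unity,

$$
\mathbb E\widetilde f_c=\mathbb E\Big[\mathbf 1\{T\in J\}\sum_{s\in\mathbb Z}4^s\widetilde\varphi_i(2^{-s}A_iX)\Big]=f_c .
$$

By (5), $\operatorname{Var}\widetilde f_c\le16W^2E_c/\rho$. For large $C_2$, a regular cell has $|\widetilde f_c-f_c|>\gamma/2$ with probability at most $\gamma/32$.

Assume (a)–(c). By Step 5, the particles of $H_0$ lie in distinct buckets, and the value $U_{0,I}$ of each such bucket is within $73\sqrt k$ of the corresponding $Y_p$. All other buckets have $U_{0,I}=0$, and all other particles have $|Y_p|\le4\sqrt k$. Since $W\ge146\sqrt k$, a particle with $|Y_p|<W/2$ contributes to neither $\widehat f_c$ nor $\widetilde f_c$. Hence

$$
|\widehat f_c-\widetilde f_c|\le\frac{40W\cdot73\sqrt k}{\rho}\,\#\{p:|Y_p|\ge W/2\}.
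$$

By (8), the right side has expectation at most $C\sqrt k\,E_c/W$. For large $C_1$ and a regular cell, it exceeds $\gamma/2$ with probability at most $\gamma/32$.

**Step 7: the cover.** By Steps 4 and 6, the expected number of regular cells with $|\widehat f_c-f_c|>\gamma$ is at most $\gamma N/8$. With probability at least $3/4$ there are at most $\gamma N/2$ of them. So some small sketch decodes to a vector that is within $\gamma$ of $f$ outside a set $\mathcal E$ of at most $\gamma N$ cells.

For $c\in\mathcal E$ we specify $\lfloor f_c/\gamma\rfloor$ directly. These nonnegative integers sum to at most $N/\gamma$. With $u=\gamma^3$ and $v=e^{-\gamma^2}$, the number of choices of $\mathcal E$ and the integers is at most

$$
u^{-\gamma N}v^{-N/\gamma}\Big(1+\frac u{1-v}\Big)^N\le\exp\big((3+3\log(1/\gamma))\gamma N\big).
$$

Thus $\mathcal K$ is covered by $\exp((5+3\log(1/\gamma))\gamma N)$ cubes of side $2\gamma$. After adding $[0,1]^N$, each has volume at most $e^{2\gamma N}$. Since $\log(1/\gamma)\ge1$, the theorem follows. ∎

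## B Proofs of Section 4

### B.1 Proof of Lemma 7

For orthogonal pairs, $\min_{|\lambda|=1}|x-\lambda y|^2=|x|^2+|y|^2$. This gives one inequality.

For the other, take any pair with nonzero denominator and change the phase of $y$ so that $\langle x,y\rangle\ge0$. The denominator is then $|x-y|^2$. Put $u=(x+y)/2$, $v=(x-y)/2$ and $\theta=|v|/|u|\in(0,1]$. Since $\langle u,v\rangle$ is real, the vectors $x'=\theta u+v$ and $y'=\theta u-v$ are orthogonal, and $|x'|^2+|y'|^2=|x-y|^2$.

For scalars $(s,t)\ne(0,0)$,

$$
\big||\theta s+t|-|\theta s-t|\big|=\frac{4|\operatorname{Re}(s\bar t)|}{|s+t/\theta|+|s-t/\theta|}.
$$

The denominator is an even convex function of $1/\theta$, so this expression is largest at $\theta=1$. Integrating gives $D_{\mu'}(x',y')\le D_{\mu'}(x,y)$. ∎

### B.2 Proof of Lemma 8

We use induction on $m$, for all $d$ at once. The case $m=0$ is trivial. Put $u=3v_m$ and define a distribution on $\mathbb R^d\times\{0,1\}$ by

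$$
P'(y,0)=\tfrac12\max\{P(y+u),P(y-u)\},\qquad P'(y,1)=\tfrac12\min\{P(y+u),P(y-u)\}.
$$

Its mean is $(\bar y,\pi)$, where $\pi=\frac12(1-\mathrm{TV}(P,P+2u))\ge1/3$. Sorting a pair of numbers does not increase $\ell_1$ distances, so $\mathrm{TV}(P',P'+(6v_i,0))\le1/3$ for $i<m$. By induction there is $y^*=\bar y+\sum_{i<m}\chi_iv_i$ such that $(y^*,\pi)$ is a convex combination of points of $\operatorname{supp}P'$.

In this combination, replace each point $(y,0)$ by one of $y\pm u$ that lies in $\operatorname{supp}P$. This moves $y^*$ by $au$ for some $|a|\le1-\pi\le2/3$. For each point $(y,1)$, both $y+u$ and $y-u$ lie in $\operatorname{supp}P$. Hence $y^*+a'u\in\operatorname{conv}(\operatorname{supp}P)$ whenever $|a'-a|\le\pi$. One of $a'=\pm1/3$ qualifies. ∎

### B.3 Proof of Lemma 9

Let $\bar z=\mathbb EZ$ and $S(t)=\mathbb P(Z\ge t)$. By Prékopa's theorem, $\log S(t)+t/\bar z$ is concave, and it vanishes at $0$. So $S(t)-e^{-t/\bar z}$ is nonnegative up to some $t_0$ and negative afterwards. Its integral over $[0,\infty)$ is zero.

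The function $\theta e^{\theta t}$ is nondecreasing in $t$ for either sign of $\theta$. Therefore

$$
\mathbb Ee^{\theta Z}=1+\int_0^\infty\theta e^{\theta t}S(t)\,dt\le1+\int_0^\infty\theta e^{\theta t-t/\bar z}dt=\frac1{1-\theta\bar z}.\qquad∎
$$

### B.4 Proof of Proposition 10

**Step 1: one iteration.** The scores sum to at most $4N$, so the selected cell has $\bar u_c^++\bar u_c^-\le4/\beta$. Thus $\eta\bar u_c^\pm\le4\beta^2<1/2$. Given the past, $v_c$ is uniform on $[-1,1]$.

Apply (3) and the inequality $-\log(1-a)\le a+a^2$, valid for $|a|\le1/2$. The linear terms have mean zero. So $\Phi_++\Phi_-$ increases in expectation by at most $16\eta^2/(3\beta^2)\le6\beta^4$.

**Step 2: the regret bound.** Initially $\Phi_\pm(0)=\log\operatorname{vol}\mathcal Q\le\beta^4N$. The output therefore satisfies $\mathbb E[\Phi_+(z)+\Phi_-(z)]\le8\beta^4N$.

For $f\in\mathcal K$, Jensen's inequality on the cube $f+[0,1]^N\subseteq\mathcal Q$ gives $\Phi_\pm(z)\ge\pm\eta\langle z,f+\frac12\mathbf 1\rangle$. Since $0\in\mathcal K$,

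$$
\Phi_+(z)+\Phi_-(z)\ge\eta\max_{f,f'\in\mathcal K}\langle z,f-f'\rangle\ge\eta\|z\|_{\mathcal K}.
$$

Hence $\mathbb E\|z\|_{\mathcal K}\le8\beta N$.

**Step 3: the remaining cells.** For a set $\mathcal U$, let $v^{\mathcal U}$ be $v$ with its coordinates in $\mathcal U$ set to zero. The output is $v^{\mathcal U}$ for some $\mathcal U$ of size $\lfloor\beta N\rfloor$, and there are at most $(e/\beta)^{\beta N}$ such sets. By Jensen's inequality, $\mathbb Ee^{-\|z\|_{\mathcal K}}\ge e^{-8\beta N}$. So some fixed $\mathcal U$ satisfies

$$
\mathbb Ee^{-\|v^{\mathcal U}\|_{\mathcal K}}\ge e^{-8\beta N}(\beta/e)^{\beta N}.
$$

The event that $|v_c|\le\beta$ for all $c\in\mathcal U$ is independent of $v^{\mathcal U}$ and has probability at least $\beta^{\beta N}$. On this event $\|v\|_{\mathcal K}\le\|v^{\mathcal U}\|_{\mathcal K}+\beta N$. Thus

$$
\mathbb Ee^{-\|v\|_{\mathcal K}}\ge e^{-(10+2\log(1/\beta))\beta N}\ge e^{-\delta N}.\qquad∎
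$$

### B.5 Proof of Proposition 11

Write $\kappa=1/50$. Let $\mathcal P$ be the convex set of symmetric, finitely supported distributions on $\{y:\operatorname{disc}(y)\le101\delta\}$. Steps 1–3 show that for any $w_i\ge1$, some $P\in\mathcal P$ satisfies

$$
\sum_iw_i\,\mathrm{TV}(P,P+\kappa e_i)\le0.14\sum_iw_i.\tag{9}
$$

**Step 1: a distribution on the cells.** Take $h_i$ from Lemma 2. Let $Q$ have density $\psi(z)\propto e^{-\|z\|_{\mathcal K}}$ on $[-1,1]^N$. Its relative entropy with respect to the uniform distribution is nonnegative, so (4) gives $\mathbb E_Q\|z\|_{\mathcal K}\le\delta N$.

Each marginal of $Q$ is even and log-concave, so $Q(z_c>1-\kappa)\le\kappa/2$. Therefore

$$
\mathrm{TV}(Q,Q+\kappa e_c)=\int\big(\psi(z)-\psi(z+\kappa e_c)\big)_+dz\le\frac\kappa2+\kappa\int_{(-1,1)^N}|\partial_c\psi| .
$$

Almost everywhere the gradient of $\|z\|_{\mathcal K}$ lies in $\mathcal K\cup(-\mathcal K)$, so $\sum_c|\partial_c\psi|\le N\psi$. Thus

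$$
\sum_c\mathrm{TV}(Q,Q+\kappa e_c)\le\tfrac32\kappa N .
$$

**Step 2: projection to $\mathbb R^m$.** Draw $z\sim Q$ and an independent uniform $t\in[0,1)$. Set $y_i=z_{(i,J)}$ for the interval $J$ containing $t$, and let $P_0$ be the law of $y$. It is symmetric and absolutely continuous.

For $|x|^2=\nu$ we have $\sum_iy_i\varphi_i(A_ix)=\langle z,F(x,t)\rangle$. So $\operatorname{disc}(y)\le\|z\|_{\mathcal K}/N$, and $\mathbb E\operatorname{disc}(y)\le\delta$.

For fixed $t\in J$, shifting $z_{(i,J)}$ shifts only $y_i$. Total variation is convex and does not increase under maps, so

$$
\mathrm{TV}(P_0,P_0+\kappa e_i)\le2^{-h_i}\sum_J\mathrm{TV}(Q,Q+\kappa e_{(i,J)}).
$$

Since $w_i\le2^{h_i}$ and $N\le4\sum_iw_i$, we obtain $\sum_iw_i\mathrm{TV}(P_0,P_0+\kappa e_i)\le0.12\sum_iw_i$.

**Step 3: finite support.** Condition $P_0$ on $\operatorname{disc}(y)\le100\delta$. This event has probability at least $0.99$, so each shift distance increases by at most $0.02$.

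Then round each coordinate to the nearest multiple of $\kappa/M$, where $M$ is an integer with $\kappa/M\le\delta$. Rounding preserves symmetry, commutes with shifts by $\kappa e_i$, and increases the discrepancy by at most $\delta$. This proves (9).

**Step 4: separation.** The set

$$
\{u\in\mathbb R^m:\text{some }P\in\mathcal P\text{ has }\mathrm{TV}(P,P+\kappa e_i)\le u_i\text{ for all }i\}
$$

is convex. Suppose it is disjoint from $(-\infty,1/3)^m$. Then there are $w'_i\ge0$ with $\sum_iw'_i=m$ such that $\sum_iw_i'\mathrm{TV}(P,P+\kappa e_i)\ge m/3$ for all $P\in\mathcal P$. But (9) with $w_i=w_i'+1$ gives a $P$ for which this sum is at most $0.28m$, a contradiction. ∎

### B.6 Proof of Theorem 5

We first reduce to nonnegative functions. The function

$$
\varphi_i^+(y,y')=\tfrac12\big(\varphi_i(y)+|y|^2\big)+\tfrac12|y'|^2
$$

is admissible and nonnegative, and $\varphi_i(y)=2\varphi_i^+(y,0)-2\varphi_i^+(0,y)$. So it suffices to treat $\varphi_i^+$ with the matrices $\operatorname{diag}(A_i,A_i)$, which only doubles $k$ and $\alpha$.

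After dividing the matrices by $\sqrt\alpha$, Assumption 1 holds with $\Lambda=1/\alpha$. We must find signs with $\operatorname{disc}(\chi)\le C(k^2\alpha)^{1/50}$. Since $\operatorname{disc}(\chi)\le1$ always, we may assume that $k^2\alpha$ is smaller than a suitable absolute constant. Put

$$
\gamma=(C_0k^2\alpha)^{1/12},\qquad\beta=\big(10\gamma\log(1/\gamma)\big)^{1/4}\le1/3 .
$$

By Theorem 4 and Proposition 10, inequality (4) holds for all smooth $h_i$, with

$$
\delta\le C(k^2\alpha)^{1/48}\log^{5/4}\frac1{k^2\alpha}\le C(k^2\alpha)^{1/50}.
$$

Apply Lemma 8 with $v_i=e_i/300$ to the distribution from Proposition 11. Its mean is zero and $\operatorname{disc}$ is convex. We obtain signs with $\operatorname{disc}(\chi)\le300\cdot101\,\delta$. ∎

### B.7 Proof of Theorem 6

**Step 1: a large finite sample.** For $z=(x,y)$ let $A_\omega z=(\langle x,a_\omega\rangle,\langle y,a_\omega\rangle)$. As a real matrix, $A_\omega$ has at most four rows and $\|A_\omega\|_F^2\le4Ln$.

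Define the *error* of a sample as the supremum over $|z|\le1$ of the absolute difference between the sample average and the $\mu$-average of $\varphi_{\rm pr}(A_\omega z)$. Inequality (2) says that the error is at most $\epsilon/2$. Because

$$
|A_\omega z|^2=2\varphi_{\rm pr}(A_\omega(x,0))+2\varphi_{\rm pr}(A_\omega(0,y)),
$$

the average of $A_\omega^\top A_\omega$ over a sample with error at most $1/2$ is at most $2I$.

The functions $z\mapsto\varphi_{\rm pr}(A_\omega z)$ are uniformly bounded and uniformly Lipschitz on the unit ball. By the law of large numbers on a finite net, for some $r$ there is a sample of size $2^rb$ with error at most $\epsilon/4$.

**Step 2: halving.** Suppose a sample of size $2m$ has error at most $\epsilon/2$. Group its points into pairs $(\omega_i,\omega_i')$. Apply Theorem 5 to the maps

$$
z\mapsto\frac{(A_{\omega_i}z,\ A_{\omega_i'}z)}{\sqrt{4m}}
$$

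and the admissible function $(y,y')\mapsto\varphi_{\rm pr}(y)-\varphi_{\rm pr}(y')$. The hypotheses hold with $k\le8$ and $\alpha=2Ln/m$.

Keep $\omega_i$ if $\chi_i=1$, and keep $\omega_i'$ otherwise. The new average minus the old one is

$$
\frac1{2m}\sum_i\chi_i\big(\varphi_{\rm pr}(A_{\omega_i}z)-\varphi_{\rm pr}(A_{\omega_i'}z)\big).
$$

So the error grows by at most $C(Ln/m)^{1/50}$.

These increments, for $m=2^{r-1}b,\dots,2b,b$, sum to at most $C(Ln/b)^{1/50}\le\epsilon/4$. The error thus stays at most $\epsilon/2$ throughout, and the final sample has exactly $b$ points. This proves (2).

**Step 3: consequences.** Taking $y=0$ in (2) gives the frame bounds, and Lemma 7 gives $\sigma(\mu_b)^2\ge\sigma(\mu)^2-\epsilon$.

For a general Parseval frame, $\int|a_\omega|^2d\mu=n$. Replace $\mu$ by the probability measure $|a_\omega|^2d\mu/n$, and replace each nonzero $a_\omega$ by $\sqrt n\,a_\omega/|a_\omega|$. This leaves $D_\mu$ unchanged and gives $L=1$, so the weighted statement follows. ∎
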